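\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\title{Rigidity of the Latent Index and Identification of\\ Distributional Parameters in Triangular Systems\\ with Normally Smoothed Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when an instrument point-identifies the joint distribution of potential outcomes, and hence the distribution of treatment effects, for the entire population. The instrument enters through an unknown function, and the support of the propensity score only needs an accumulation point in $(0,1)$. We use neither proxies nor rank similarity. We assume instead that the idiosyncratic shocks have finite moment generating functions and a normal component of unknown size, as finite normal mixtures do. Our main theorem shows that a latent index with an independent normal component is determined up to an affine map by a single moment curve in its rank, unless that curve vanishes or behaves like a power at zero. In a one-factor model with independent shocks, unknown increasing outcome functions, nonzero loadings and finite positive factor variance, it follows that the joint distribution is identified if and only if the factor is not normal. In a generalized Roy model with an independent cost shock, it is identified whenever the two outcome variances are finite and different.\newline
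\textbf{Keywords:} Triangular Systems, Distribution of Treatment Effects, Factor Models, Generalized Roy Model, Entire Functions\newline
\textbf{JEL Classifications:} C14, C21, C26, C38.
\end{abstract}

\section{Introduction}

This paper concerns the triangular system
\begin{equation}\label{model}
Y=m(D,\varepsilon_D),\qquad D=\mathbf 1[c(Z)\ge V].
\end{equation}
The outcome $Y$, the binary treatment $D$ and the instrument $Z$ are observed. The scalars $\varepsilon_0,\varepsilon_1,V$ are not. The potential outcomes are $Y_d=m(d,\varepsilon_d)$, and the treatment effect is $\Delta=Y_1-Y_0$. We want the joint distribution of $(Y_0,Y_1)$ in the entire population. It determines the distribution of treatment effects (DTE), and so tells us how many people gain from a program, by how much, and where they would have stood without it.

\citet{Kim} asked what can be learned about these objects without the usual strong conditions: an instrument that moves the treatment probability from zero to one, rank similarity \citep{CH}, or proxies for the unobservables. That paper gives bounds under monotonicity and dependence restrictions, and its numerical bounds on the DTE remain wide. Some restriction linking the two outcomes is unavoidable. In the unrestricted model, the data say nothing about how $Y_0$ and $Y_1$ are coupled given $V$ \citep{Marx,TBS}.

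Two economic models supply such a link. The first is the factor model of \citet{AHV} and \citet{CHH}. Its nonparametric analysis relies on auxiliary measurements of the factor and on regressors with large support; see also \citet[Section 3]{KMZ}. The second is the Roy model. \citet{HH} identify it when choice is a deterministic function of the outcomes, and \citet{DM} and \citet{LP} allow costs that depend on observables. \citet{HSO} show that identification of the joint distribution is lost when deterministic sorting is perturbed by an unknown selection kernel.

A common obstacle lies behind both literatures. When $c$ is unknown, the instrument is informative about the rank $U=F_V(V)$, while factor and Roy restrictions concern the level of $V$. The standard remedy assumes enough about $c$ to recover it, for example that some regressor enters linearly.

Our contribution is to show that the level of $V$ can be recovered without any such regressor. We take the idiosyncratic shocks to have finite moment generating functions and a normal component, which may be arbitrarily small. Their distributions are otherwise unknown. The propensity score may vary over an arbitrarily short interval. We obtain three results.
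\begin{enumerate}
\item \emph{Rigidity} (Theorem \ref{T1}). If an index has a normal component independent of an integrable variable $L$, the curve $u\mapsto E[L\mathbf 1\{U\le u\}]$ determines the law of the index up to location and scale within this class. The only possible exceptions are curves that vanish or are asymptotic to a power at zero.
\item \emph{One-factor model} (Theorem \ref{T2}). Let $m$, $c$ and all distributions be unknown, with independent shocks, nonzero loadings and finite positive factor variance. The joint distribution is identified if and only if the factor is not normal. For a normal factor we give the exact identified set.
\item \emph{Generalized Roy model} (Theorems \ref{T3} and \ref{T4}). Let $c$ be unknown and the cost shock be independent of the outcomes, which have finite variances. The joint distribution is identified if these variances differ, and also under the stochastic monotonicity condition of \citet{Kim}. Further moment, smoothness and tail conditions allow unknown weights on the outcomes and unknown utility functions.
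\end{enumerate}

Several ingredients are borrowed. Replacing large support by analyticity is a known device \citep{FKRB,GH}; \citet{GH} use it when the selection equation contains no unknown functions. Once the scales are known, our arguments follow \citet{Geary}, \citet{Rei} and \citet{Kot}. The proof of Theorem \ref{T1} uses common right factors of entire functions, an idea from \citet{ER}. Unknown transformations of linear mixtures are studied by \citet{TJ} and \citet{AJ}, with as many observed signals as sources. Our factor model has four sources and three signals, and the three are never seen together. To our knowledge the rigidity theorem is new, and it is what allows $c$ and $m$ to be unknown. The results concern identification only. We claim no rate of estimation.

Section \ref{s2} states the assumptions and Section \ref{s3} the results. Section \ref{s4} discusses the role of the assumptions, Section \ref{s5} gives examples, and Section \ref{s6} concludes. Proofs are in the Appendix.

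\section{Basic Model and Assumptions}\label{s2}

\subsection{Model}

We maintain the following conditions on (\ref{model}). Write $p(Z)=P(D=1\mid Z)$.
\begin{description}
\item[M.1 (Monotonicity)] Each $m(d,\cdot)$ is strictly increasing on $\R$.
\item[M.2 (Exogeneity)] $Z$ is independent of $(\varepsilon_0,\varepsilon_1,V)$.
\item[M.3 (Local Variation)] The support of $p(Z)$ has an accumulation point in $(0,1)$.
\end{description}
The function $c$ is an arbitrary unknown real measurable function.

\begin{definition}
A variable $X$ has a \emph{normal component independent of} $S$ if $(X,S)\eqd(X^\circ+\sigma N,S)$, where $\sigma>0$ and $N$ is standard normal and independent of $(X^\circ,S)$. We write $W\in\W$ if $W$ has a normal component and $Ee^{tW}<\infty$ for all $t\in\R$.
\end{definition}

\begin{remark}
The class $\W$ contains all finite mixtures of nondegenerate normals, with any number of components. It is therefore weakly dense among all distributions. Characteristic functions in $\W$ are entire, so they have isolated zeros and are determined by their values near the origin.
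\end{remark}

\subsection{Objects of Interest and Assumptions}

A \emph{structure} consists of $m$, $c$ and the law of the unobservables. Two structures are \emph{equivalent} if they generate the same law of $(Y,D,Z)$. A feature of the true structure is \emph{identified under a restriction} if every equivalent structure satisfying the restriction shares it. Tildes mark the second structure. Our main object is the joint distribution function $F_{01}$ of $(Y_0,Y_1)$. We consider four restrictions, one at a time.

\begin{description}
\item[OF (One Factor)] $\varepsilon_d=\rho_d\theta+\nu_d$ and $V=\theta+W$. The variables $\theta,\nu_0,\nu_1,W$ are mutually independent, $\tau^2=\Var\theta<\infty$, and $\nu_0,\nu_1,W\in\W$. The loadings $\rho_d$ and the function $m$ are unknown.
\item[GR (Generalized Roy)] $Y_d=\varepsilon_d$ has finite variance, and $V=Y_0-Y_1+W$, where $W\in\W$ is independent of $(Y_0,Y_1)$.
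\item[LS (Linear Selection)] As in GR, except that $V=a_0Y_0+a_1Y_1+W$ with unknown $a=(a_0,a_1)\ne0$.
\item[UU (Unknown Utility)] $V=\varepsilon_0-\varepsilon_1+W$, where $W\in\W$ is independent of $(\varepsilon_0,\varepsilon_1)$, and $m$ is unknown. The vector $(\varepsilon_0,\varepsilon_1)$ has finite variances and is the sum of a random vector and an independent nonsingular normal vector.
\end{description}

In a study of college attendance, $\theta$ is ability. Under GR a person attends when $\Delta+c(Z)\ge W$, so $W$ is an unobserved cost. Under UU she compares the utilities $\varepsilon_d=m^{-1}(d,Y_d)$. We also refer to the following condition of \citet{Kim}, where $U=F_V(V)$.

\begin{description}
\item[NSM (Negative Stochastic Monotonicity)] $P(\varepsilon_d\le e\mid U=u)$ is nondecreasing in $u$, for all $e$ and $d$.
\end{description}

\subsection{Classical Results}

We use four facts from complex analysis.
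\begin{description}
\item[C.1] \citep{Weyl} A \emph{function element} is a pair $(u(t),r(t))$ of holomorphic germs at $t=0$, with $u$ nonconstant and $t\mapsto(u(t),r(t))$ injective, taken up to biholomorphic changes of $t$. The elements form a Hausdorff one-dimensional complex manifold $\mathcal E$. Charts are given by re-expanding an element at nearby values of $t$, and $u,r$ are holomorphic on $\mathcal E$. By uniformization, each component of $\mathcal E$ has the sphere, the plane or the disc as universal cover.
\item[C.2] \citep{Polya} If $\Pi$ and $q$ are nonconstant entire functions and $\Pi\circ q$ has finite order, then $q$ is a polynomial or $\Pi$ has order zero.
\item[C.3] (Wiman; \citealp[Ch.~3]{Boas}) A nonconstant entire function $\Pi$ of order below $1/2$ satisfies $\limsup_{r\to\infty}\min_{|z|=r}|\Pi(z)|=\infty$.
\item[C.4] (Phragm\'en--Lindel\"of; \citealp[Ch.~1]{Boas}) An entire function of order below $n$ that is bounded on the sides of a sector of opening $\pi/n$ is bounded in the sector.
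\end{description}

\section{Identification}\label{s3}

\subsection{Rigidity of the Latent Index}

Let $L$ be integrable, and let $X$ have distribution function $F$ and a normal component independent of $L$. Define the \emph{moment curve} of $(X,L)$ by
\[
R(u)=E[L\mathbf 1\{F(X)\le u\}],\qquad 0<u<1.
\]

\begin{lemma}\label{L1}
The function $G(x)=E[L\mathbf 1\{X\le x\}]$ extends to an entire function of order at most $2$. It is bounded on every horizontal strip. Uniformly on each such strip, it tends to $0$ as $\operatorname{Re}z\to-\infty$ and to $EL$ as $\operatorname{Re}z\to+\infty$. The same applies to $F$, with $L=1$. Moreover $F'>0$ on $\R$, and $R=G\circ F^{-1}$ is real analytic.
\end{lemma}

\begin{lemma}\label{L2}
Suppose two equivalent structures satisfy M.1--M.3, and in each the index has a normal component independent of the potential outcomes. Then $(Y_d,U)\eqd(\tilde Y_d,\tilde U)$ for $d=0,1$.
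\end{lemma}

Lemma \ref{L2} is ordinary analytic continuation. It says nothing about the level of $V$ or the dependence between $Y_0$ and $Y_1$. The next theorem recovers the level. Call $R$ \emph{of power type} if $R\equiv0$, or if $|R(u)|/u^\alpha$ has a finite positive limit as $u\downarrow0$ for some $\alpha>0$.

\begin{theorem}[Rigidity]\label{T1}
Let $L$ and $\tilde L$ be integrable. Let $X$ have a normal component independent of $L$, and let $\tilde X$ have one independent of $\tilde L$. Suppose their moment curves agree on a set with an accumulation point in $(0,1)$. If $R$ is not of power type, then $T=\tilde F^{-1}\circ F$ is affine.
\end{theorem}

The idea is that $X$ and $\tilde X$ give two entire parametrizations of one complex curve, the continuation of the graph of $R$. Growth of order at most $2$ leaves no room for a nonlinear change of parameter.

The next lemma shows that the exception can be avoided. Part (b) needs no tail condition on the outcomes or the factor beyond integrability.

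\begin{lemma}\label{L3}
\emph{(a)} If $L\ge0$ has moments of all orders and $E[L\mid X\le x]$ is unbounded in $x$, then $R$ is not of power type.

\emph{(b)} Let $J,S_0,S_1$ be integrable, with $J$ nondegenerate and $S_0+S_1-J$ independent of $J$. Let $X=J+W$, where $W\in\W$ is independent of $(J,S_0,S_1)$. Then for some integrable $\chi_0(S_0)$ and $\chi_1(S_1)$, the moment curve of $X$ and $L=\chi_0(S_0)+\chi_1(S_1)$ is not of power type.
\end{lemma}

\subsection{One-Factor Structure}

Under OF we apply Theorem \ref{T1} three times, to $V$, $\varepsilon_0$ and $\varepsilon_1$. This determines $c$ and $m$ up to location and scale and reduces the system to a linear one. For $W\in\W$, let $s^2(W)$ be the supremum of the variances of its normal components.

\begin{theorem}\label{T2}
Assume M.1--M.3 and OF, with $\rho_0\rho_1\tau^2\ne0$. Then $F_{01}$ is identified if and only if $\theta$ is not normal. More precisely:

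\emph{(i)} If $\theta$ is not normal, then $m$ (almost everywhere), $c(Z)$, the loadings and the laws of $\theta,\nu_0,\nu_1,W$ are identified up to location and scale normalizations.

\emph{(ii)} If $\theta$ is normal, the equivalent structures are, up to the same normalizations, in one-to-one correspondence with the numbers $t$ satisfying
\begin{equation}\label{interval}
\max_{d=0,1}\frac{\rho_d^2\tau^4}{\rho_d^2\tau^2+s^2(\nu_d)}<t<\tau^2+s^2(W).
\end{equation}
The structure indexed by $t$ has the same $m$ and $c$, a normal factor of variance $t$, and loadings $\rho_d\tau^2/t$. Different values of $t$ give different $F_{01}$.

If instead $\rho_0\rho_1\tau^2=0$, then $F_{01}$ is identified and is the product of its marginals.
\end{theorem}

Thus the treatment decision takes the place of the auxiliary measurements, even though it is binary and the instrument may move it very little.

\subsection{Selection on Potential Outcomes}

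Under GR and LS, Theorem \ref{T1} reveals the laws of $(Y_0,V)$ and $(Y_1,V)$ up to the location and scale of $V$. If the weights were known, deconvolution would finish the argument. To determine them, center the outcomes and, for a candidate $\tilde a\in\R^2$, put
\[
A=\tilde a_0Y_0,\qquad B=\tilde a_1Y_1,\qquad K=(a_0-\tilde a_0)Y_0+(a_1-\tilde a_1)Y_1 .
\]
We show that the weights of an equivalent structure, suitably scaled, must solve
\begin{equation}\label{mom}
E[K(B-A)]=E[K(B^2-2AB-AK)]=E[K(2AB+BK-A^2)]=0 .
\end{equation}

\begin{theorem}\label{T3}
Assume M.1--M.3.

\emph{(i)} Under GR, $F_{01}$ is identified if $\Var Y_0\ne\Var Y_1$. In that case $c(Z)$ and the law of $W$ are identified up to a common shift. Under GR, $F_{01}$ is also identified at every structure satisfying NSM.

\emph{(ii)} Under LS, suppose $(Y_0,Y_1)$ has finite third moments and a nonsingular covariance matrix. Then $F_{01}$ is identified if $0$ and $a$ are the only solutions of (\ref{mom}). For each $a\neq0$, this holds whenever the vector of second and third central moments of $(Y_0,Y_1)$ lies outside a Lebesgue null set $\mathcal N_a\subset\R^7$.
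\end{theorem}

Every nonsingular jointly normal selection model with endogenous selection satisfies LS, as one sees by regressing $V$ on $(Y_0,Y_1)$. It is well known that $\Cov(Y_0,Y_1)$ is not identified in that model. Part (ii) shows that, within LS, this failure is exceptional.

\subsection{Unknown Utility}

Theorem \ref{T1} can also recover the scale on which people compare outcomes.

\begin{theorem}\label{T4}
Assume M.1--M.3 and UU. Suppose that in the true structure
\begin{equation}\label{tail}
\sup_x E[\log(1+|V|)\mid\varepsilon_d\le x]=\infty,\qquad d=0,1.
\end{equation}
Then $F_{01}$ is identified in each of the following cases.

\emph{(i)} The vector $(\varepsilon_0,\varepsilon_1)$ has finite third moments, and its moment vector is outside $\mathcal N_{(1,-1)}$.

\emph{(ii)} The restriction $m(0,\cdot)=m(1,\cdot)$ is also maintained, and either $\Var\varepsilon_0\ne\Var\varepsilon_1$ or NSM holds.
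\end{theorem}

Condition (\ref{tail}) says that people with extremely low outcomes have extreme attitudes toward treatment. It holds, for example, if $(\varepsilon_0,\varepsilon_1)$ is a finite mixture of nonsingular normals with $\Cov(\varepsilon_d,\varepsilon_0-\varepsilon_1)\ne0$ for both $d$ in every component.

\section{Discussion}\label{s4}

\subsection{The Role of the Assumptions}

\emph{Theorem \ref{T1} needs an exception.} Let $X_i=J_i+N_i$, $i=1,2$, be i.i.d., with $N_i$ standard normal and independent of $J_i$. Let $L$ be an independent fair coin. Put $X=\max(X_1,X_2)$ if $L=1$ and $X=\min(X_1,X_2)$ if $L=0$. Then $X\eqd X_1$, and $(N_1+N_2)/2$ is a normal component of $X$ independent of $L$. Yet $R(u)=u^2/2$ whatever the law of $J_1$.

\emph{The shocks cannot be arbitrary.} In GR, allow $|W|\le1$ and suppose $|c(Z)|\le1$ and $P(\Delta>2)>0$. People with $\Delta>2$ are always treated. Lowering their $Y_0$ changes the DTE and leaves the data unchanged. Since $\W$ is dense, this example also warns against expecting stable recovery as the normal component shrinks to zero.

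\emph{The variance condition in Theorem \ref{T3}(i) cannot simply be dropped.} Let $(Y_0,Y_1)$ be standard bivariate normal with correlation $r$, and let $W\sim N(0,\sigma^2)$. The laws of $(Y_d,U)$ depend on $(r,\sigma)$ only through $(1-r)/\sqrt{2(1-r)+\sigma^2}$, so $r$ is not identified.

\subsection{A Closed Form for Normal Costs}

When $W$ is exactly normal in GR, the variance of treatment effects at the margin can be read off locally. Let $\mu_d(u)$ and $v_d(u)$ be the mean and variance of $Y_d$ given $U=u$, and take $W\sim N(0,\sigma^2)$. Given $V=v$, the law of the outcomes is proportional to $e^{-(v+\Delta)^2/2\sigma^2}dF_{01}$. Differentiating in $v$ gives $\mu_d'(u)=-k(u)\Cov(Y_d,\Delta\mid U=u)$, where $k(u)>0$ does not depend on $d$. Taking the difference and the sum over $d$ yields
\[
\Var(\Delta\mid U=u)=\bigl(v_1(u)-v_0(u)\bigr)\,\frac{\mu_1'(u)-\mu_0'(u)}{\mu_1'(u)+\mu_0'(u)}
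\]
wherever the denominator is nonzero. In the interior of the support of $p(Z)$, the right side involves only local instrumental variable quantities.

\section{Numerical Examples}\label{s5}

Consider first the design of \citet[Section 5]{Kim}:
\[
Y_0=\rho V+\varepsilon,\qquad Y_1=Y_0+\eta,\qquad D=\mathbf 1[Z\ge V].
\]
Here $V,\varepsilon,\eta$ are independent, $V$ and $\varepsilon$ are standard normal, $\rho=-0.75$, and $Z$ is uniform on $(-z,z)$. We take $\eta\sim\chi^2_2$, which matches the true values reported there.

Then $V=-0.48\,Y_0+W$, with $W\sim N(0,0.64)$ independent of $(Y_0,Y_1)$, so LS holds with $a=(-0.48,0)$. The only nonzero third central moment is that of $Y_1$, which equals $16$. The second equation in (\ref{mom}) reads $-16\tilde a_1^3=0$. The first then gives $\tilde a_0\in\{0,a_0\}$. By Theorem \ref{T3}(ii), the DTE is identified as $1-e^{-\delta/2}$, $\delta\geq0$, for every $z>0$. The analyst need not know $c$, the weights, or any of the distributions. Table \ref{tab} compares this with the bounds in that paper. The two sets of assumptions are not nested, and the design satisfies both.

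\begin{table}[h]
\centering
\caption{$P(\Delta\le\delta)$: bounds reported by \citet{Kim} under NSM and monotone treatment response, and the value identified under LS}\label{tab}
\medskip
\begin{tabular}{c|cc|c}\hline\hline
$\delta$ & Bounds, $z=2$ & Bounds, $z=0.5$ & LS, any $z>0$\\\hline
$1$ & $[.01,.78]$ & $[0,.91]$ & $.39$\\
$3$ & $[.44,.95]$ & $[.25,.97]$ & $.78$\\
$5$ & $[.67,.99]$ & $[.47,.99]$ & $.92$\\\hline
\end{tabular}
\end{table}

Next consider OF with $\rho_0=\rho_1=\tau=1$ and standard normal shocks. If $\theta$ is normal, (\ref{interval}) gives $1/2<t<2$. The correlation of $\varepsilon_0$ and $\varepsilon_1$ is $1/(2t)$, so its identified set is $(1/4,1)$. For every other law of $\theta$ with unit variance, the identified set is $\{1/2\}$.

\section{Conclusion}\label{s6}

In the unrestricted selection model only the rank of the latent index has content \citep{Vyt}. We have shown that an independent normal component fixes the index up to location and scale, provided some moment curve is not of power type. For shocks in $\W$, this settles identification of the joint distribution in the nonseparable one-factor model without proxies or large support. It also identifies the generalized Roy model with independent costs and unequal variances. Rates of estimation under a lower bound on the normal component remain open, as does the case of shocks with no such component.

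\section*{Appendix}

\subsection*{Proof of Lemma \ref{L1}}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Both are entire. Since $|\varphi(x+it)|=\varphi(x)e^{t^2/2}$,
\[
|\Phi(x+iy)-\Phi(x)|\le\varphi(x)\,|y|\,e^{y^2/2}.
\]
Hence $G(z)=E[L\,\Phi((z-X^\circ)/\sigma)]$ is entire, with
\[
|G(x+iy)|\le E|L|\,(1+|y|/\sigma)\,e^{y^2/2\sigma^2}.
\]
The limits follow from the first display by dominated convergence. Finally, $F'(x)=E\varphi((x-X^\circ)/\sigma)/\sigma>0$, so $F^{-1}$ is real analytic on $(0,1)$. \qed

\subsection*{Proof of Lemma \ref{L2}}
We have $D=\mathbf 1[U\le p(Z)]$. For bounded measurable $\chi$, M.2 shows that $E[\chi(Y)D\mid Z]$ and $E[\chi(Y)(1-D)\mid Z]$ are the values at $u=p(Z)$ of
\[
E[\chi(Y_1)\mathbf 1\{U\le u\}]\quad\text{and}\quad E[\chi(Y_0)\mathbf 1\{U>u\}].
\]
These functions of $u$ are real analytic by Lemma \ref{L1}. They agree across the two structures at almost every value of $p(Z)$, hence by continuity on its support in $(0,1)$. By M.3 they agree on $(0,1)$. They determine the laws of $(Y_1,U)$ and $(Y_0,U)$. \qed

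\subsection*{Proof of Theorem \ref{T1}}
By Lemma \ref{L1}, $R=\tilde R$ on $(0,1)$, and $T$ is a real analytic diffeomorphism of $\R$. On $\R$ we have $\tilde F\circ T=F$ and $\tilde G\circ T=G$.

\medskip\noindent\textbf{Part 1. A common factorization.} We show that there are entire functions $\Pi,\Gamma,q,\tilde q$ with
\begin{equation}\label{fact}
F=\Pi\circ q,\qquad G=\Gamma\circ q,\qquad \tilde F=\Pi\circ\tilde q,\qquad \tilde q\circ T=q\ \text{ on }\R .
\end{equation}

Near any $z_0\in\C$, choose a coordinate $s$ in which $F=F(z_0)+s^k$. Let $n$ be the greatest common divisor of $k$ and the exponents occurring in the expansion of $G-G(z_0)$ in $s$. With $t=s^n$ we have $(F,G)=(u(t),r(t))$, where $u(t)=F(z_0)+t^{k/n}$. This pair is injective near $t=0$. Indeed, for each $\zeta\ne1$ with $\zeta^{k/n}=1$, the function $r(\zeta t)-r(t)$ is not identically zero, so it has no zeros in a punctured neighborhood of $0$.

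Thus $(F,G)$ factors near $z_0$ through a function element $h(z_0)$. The element is unique. If $t$ and $t^*$ are the parameters of two such factorizations, injectivity gives $t^*=\beta\circ t$ for an injective $\beta$. This map is holomorphic off $0$ and continuous at $0$, so it is biholomorphic. For $z$ near $z_0$, $h(z)$ is therefore the re-expansion of $(u,r)$ at $t(z)$. So $h:\C\to\mathcal E$ is holomorphic, with $u\circ h=F$ and $r\circ h=G$.

Define $\tilde h$ from $(\tilde F,\tilde G)$ in the same way. For real $x$, both $h(x)$ and $\tilde h(T(x))$ equal the element $(F(x)+t,\,R(F(x)+t))$. Hence $h$ and $\tilde h$ map into the same component $\mathcal R$ of $\mathcal E$.

The universal cover of $\mathcal R$ is not the sphere, because $u$ is a nonconstant holomorphic function on $\mathcal R$. It is not the disc, because $h$ would then lift to a bounded nonconstant entire function. By C.1 there is a holomorphic covering $\kappa:\C\to\mathcal R$. Lift $h=\kappa\circ q$ and $\tilde h=\kappa\circ\tilde q$, choosing $\tilde q(T(0))=q(0)$. Uniqueness of path lifting gives $\tilde q\circ T=q$ on $\R$. Setting $\Pi=u\circ\kappa$ and $\Gamma=r\circ\kappa$ proves (\ref{fact}).

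\medskip\noindent\textbf{Part 2. The inner factors are polynomials.} Suppose $\Pi$ has order zero. By C.3, $|\Pi|>1$ on arbitrarily large circles about the origin. The connected set $q(\R)$ misses these circles, since $0<F<1$ on $\R$. So $q(\R)$ is bounded.

The set of limit points of $q(x)$ as $x\to-\infty$ is then nonempty and connected. It consists of zeros of $\Pi$, so it is a single point $w_0$. Let $k\ge1$ be the order of that zero. Also $\Gamma(w_0)=\lim_{x\to-\infty}G(x)=0$. If $\Gamma\equiv0$, then $R\equiv0$. Otherwise $\Gamma$ has a zero of some order $l\ge1$ at $w_0$, and
\[
\frac{|R(F(x))|}{F(x)^{l/k}}=\frac{|\Gamma(q(x))|}{|\Pi(q(x))|^{l/k}}
\]
has a finite positive limit as $x\to-\infty$. In both cases $R$ is of power type, contrary to assumption.

So $\Pi$ does not have order zero. Since $F$ and $\tilde F$ have finite order, C.2 shows that $q$ and $\tilde q$ are both polynomials.

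\medskip\noindent\textbf{Part 3. They have degree one.} Suppose $q$ has degree $n\ge2$. Near infinity, $q$ is a constant times $b(z)^n$, where $b(z)=z+O(1)$ is univalent. For $\zeta^n=1$ and large real $|x|$, put $z_x=b^{-1}(\zeta^{-1}b(\zeta x))$. Then $z_x=x+O(1)$ and $q(z_x)=q(\zeta x)$. Therefore
\[
F(\zeta x)=F(z_x),
\]
and the points $z_x$ lie in a fixed horizontal strip.

If $n$ is even, take $\zeta=-1$ and let $x\to+\infty$. By Lemma \ref{L1} the left side tends to $0$ and the right side to $1$, a contradiction.

If $n$ is odd, $F$ is bounded on the $n$ lines $\zeta\R$. These cut the plane into sectors of opening $\pi/n$. The order of $F$ is at most $2<n$. By C.4, $F$ is bounded and hence constant, again a contradiction.

So $q$ is affine, and by the same argument so is $\tilde q$. Hence $T=\tilde q^{-1}\circ q$ is affine. \qed

\subsection*{Proof of Lemma \ref{L3}}
(a) Here $R\not\equiv0$. H\"older's inequality gives $R(u)\le\|L\|_p\,u^{1-1/p}$ for all $p>1$. A power exponent would thus satisfy $\alpha\ge1$. Then $R(u)/u=E[L\mid X\le F^{-1}(u)]$ would be bounded.

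\medskip\noindent(b) Let $H$ be the distribution function of $W$. For every $h>0$,
\[
\liminf_{x\to-\infty}H(x-h)/H(x)=0 .
\]
Otherwise $H(x_0-nh)\ge\gamma^nH(x_0)$ for some $x_0$, some $\gamma>0$ and all $n$. This contradicts $H(x)\le e^{tx}Ee^{-tW}$ for large $t$.

Let $j_0\ge-\infty$ be the essential infimum of $J$. For $j_0<j'<j$ and integrable $k(J)\ge0$,
\begin{equation}\label{conc}
E[k(J)\mathbf 1\{J>j\}\mid X\le x]\le\frac{E[k(J)]\,H(x-j)}{P(J\le j')\,H(x-j')} .
\end{equation}
The right side has lower limit $0$ as $x\to-\infty$. Put $e=S_0+S_1-J$.

\emph{Case $j_0=-\infty$.} Take $L=\log(1+|S_0|)+\log(1+|S_1|)$. It has all moments, and $L\ge\log(1+|J+e|)$. By independence and Fatou's lemma, for each $M$ there is a $j$ such that $E[L\mid J]\ge M$ on $\{J\le j\}$. By (\ref{conc}) with $k=1$, $\sup_xE[L\mid X\le x]\ge M$. Part (a) applies.

\emph{Case $j_0>-\infty$.} Take $L=S_0+S_1-Ee-j_0$. Then
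\[
R(F(x))=E[(J-j_0)H(x-J)]>0 .
\]
Apply (\ref{conc}) with $k(J)=J-j_0$ and let $j\downarrow j_0$. This gives $\liminf_{u\downarrow0}R(u)/u=0$. So if $R$ is of power type, then $\alpha>1$.

Choose $h>0$ with $b=E[(J-j_0)\mathbf 1\{J\le j_0+h\}]>0$. We have $R(F(x))\ge bH(x-j_0-h)$ and $F(x)\le H(x-j_0)$. Fix $\beta\in(1,\alpha)$. It follows that $H(x-h)\le H(x)^\beta$ for all $x$ at or below some $x_0$. Thus $-\log H(x_0-nh)$ grows at least geometrically in $n$. But the normal component gives $H(x)\ge P(W^\circ\le r)\,\Phi((x-r)/\sigma)$ for every $r$, so $-\log H(x)=O(x^2)$. This is a contradiction. \qed

\subsection*{Proof of Theorem \ref{T2}}
Take an equivalent structure satisfying OF. Define $T=F_{\tilde V}^{-1}\circ F_V$ and $T_d=F_{\tilde\varepsilon_d}^{-1}\circ F_{\varepsilon_d}$. By M.1, $F_{\varepsilon_d}(\varepsilon_d)=F_{Y_d}(Y_d)$ in each structure. So Lemma \ref{L2} gives
\begin{equation}\label{triple}
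(\tilde Y_d,\tilde\varepsilon_d,\tilde V)\eqd(Y_d,T_d(\varepsilon_d),T(V)),\qquad d=0,1.
\end{equation}

If $\rho_0\rho_1\tau^2=0$, some $\varepsilon_d$ is independent of $V$. Then $\tilde\rho_d\tilde\tau^2=\Cov(\tilde\varepsilon_d,\tilde V)=0$. In both structures the outcomes are therefore independent, with the same marginals. From now on let $\rho_0\rho_1\tau^2\ne0$.

\medskip\noindent\textbf{Part 1. The three scales.} Apply Lemma \ref{L3}(b) to $X=V$, with $J=\theta$, $S_0=\varepsilon_0/\rho_0$ and $S_1=0$. The resulting $L$ is a function of $Y_0$. Let $\tilde L$ be the same function of $\tilde Y_0$. The two moment curves agree by Lemma \ref{L2}, so $T$ is affine by Theorem \ref{T1}.

Next apply the lemma to $X=\varepsilon_d$, with $J=\rho_d\theta$, shock $\nu_d$, $S_0=\rho_dV$ and $S_1=0$. Now $L$ is a function of $U$. Let $\tilde L$ be the same function of $\tilde U$. The normal component of $\tilde\nu_d$ is independent of $\tilde L$, and the curves agree by (\ref{triple}). So $T_d$ is affine.

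Increasing affine changes of $\tilde V$ and $\tilde\varepsilon_d$ can be absorbed in $\tilde c$ and $\tilde m$, and they preserve OF. We may thus take $T,T_0,T_1$ to be the identity and $E\theta=E\tilde\theta=0$. Then $\tilde m=m$ almost everywhere and $\tilde c(Z)=F_V^{-1}(p(Z))=c(Z)$. Also $(\tilde\varepsilon_d,\tilde V)\eqd(\varepsilon_d,V)$, so $\tilde\rho_d\tilde\tau^2=\rho_d\tau^2$.

\medskip\noindent\textbf{Part 2. The linear model.} Let $\psi$ be the logarithm of the characteristic function $\phi_\theta$ near $0$. Near the origin, the log characteristic function of $(\varepsilon_d,V)$ at $(r,s)$ is $\psi(\rho_dr+s)+\log\phi_{\nu_d}(r)+\log\phi_W(s)$. Taking the mixed derivative in both structures gives
\begin{equation}\label{rei}
\rho_d\,\psi''(\rho_dr+s)=\tilde\rho_d\,\tilde\psi''(\tilde\rho_dr+s).
\end{equation}

Suppose $\tilde\tau^2\ne\tau^2$. Then $\tilde\rho_d\ne\rho_d$, and the two arguments in (\ref{rei}) vary independently. So $\psi''$ and $\tilde\psi''$ are constant near $0$. Both factors then have the moments of a normal law, and hence are normal.

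Suppose $\tilde\tau^2=\tau^2$. Then $\tilde\rho_d=\rho_d$ and $\tilde\psi=\psi$ near $0$. The marginal laws of $V$ and $\varepsilon_d$ give $\phi_{\tilde W}=\phi_W$ and $\phi_{\tilde\nu_d}=\phi_{\nu_d}$ near $0$, hence everywhere. Since $\phi_\theta\phi_W=\phi_{\tilde\theta}\phi_W$ and $\phi_W$ has isolated zeros, $\tilde\theta\eqd\theta$. This proves (i).

\medskip\noindent\textbf{Part 3. A normal factor.} Let $\theta$ be normal. By Part 2, $\tilde\theta\sim N(0,t)$ for some $t>0$, and $\tilde\rho_d=\rho_d\tau^2/t$. The pairs $(\tilde\varepsilon_d,\tilde V)$ have the required laws if and only if
\[
\phi_{\tilde W}(s)=\phi_W(s)\,e^{(t-\tau^2)s^2/2},\qquad
\phi_{\tilde\nu_d}(s)=\phi_{\nu_d}(s)\,e^{(\rho_d^2\tau^4/t-\rho_d^2\tau^2)s^2/2}.
\]
By the definition of $s^2(W)$, the function $\phi_W(s)e^{bs^2/2}$ is the characteristic function of a law in $\W$ exactly when $b<s^2(W)$. The same holds for $\nu_d$. These conditions are (\ref{interval}). Each such $t$, with the same $m$ and $c$, gives an equivalent structure. Finally, $\Cov(\tilde\varepsilon_0,\tilde\varepsilon_1)=\rho_0\rho_1\tau^4/t$ and each $m(d,\cdot)$ is injective, so different values of $t$ give different $F_{01}$. \qed

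\subsection*{Proof of Theorem \ref{T3}}
Put $J=a_0Y_0+a_1Y_1$, with $a=(1,-1)$ under GR. Take an equivalent structure. In Parts 1 and 2, $J$ is nondegenerate.

\medskip\noindent\textbf{Part 1. The scale of the index.} Lemma \ref{L3}(b) with $S_d=a_dY_d$ gives $L=f_0(Y_0)+f_1(Y_1)$. Put $\tilde L=f_0(\tilde Y_0)+f_1(\tilde Y_1)$. Because $L$ is additive, Lemma \ref{L2} shows that the moment curves agree. By Theorem \ref{T1}, after an increasing affine change of $\tilde V$,
\begin{equation}\label{pairs}
(\tilde Y_d,\tilde V)\eqd(Y_d,V)\quad(d=0,1),\qquad \tilde V=\tilde a_0\tilde Y_0+\tilde a_1\tilde Y_1+\tilde W .
\end{equation}
Here $\tilde a\ne0$, and $\tilde W\in\W$ is independent of $(\tilde Y_0,\tilde Y_1)$. Under GR, $\tilde a=\lambda(1,-1)$, where $\lambda>0$ is the scale change.

\medskip\noindent\textbf{Part 2. It suffices to show $\tilde a=a$.} Suppose $\tilde a=a$ and, say, $a_1\ne0$. The pair $(Y_0,V-a_0Y_0)=(Y_0,a_1Y_1+W)$ has the same law in both structures. Writing $\phi$ for the characteristic function of $(Y_0,Y_1)$,
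\[
\phi(r,a_1s)\,\phi_W(s)=\tilde\phi(r,a_1s)\,\phi_{\tilde W}(s).
\]
Set $r=0$. Since $\tilde Y_1\eqd Y_1$, we get $\phi_W=\phi_{\tilde W}$ near $0$, hence everywhere. Its zeros are isolated, so $\phi=\tilde\phi$. Also $\tilde c(Z)=F_V^{-1}(p(Z))=c(Z)$.

\medskip\noindent\textbf{Part 3. Proof of (i).} If the variances differ, $J$ is nondegenerate. By (\ref{pairs}),
\[
\Var Y_0-\Var Y_1=\Cov(Y_0,V)+\Cov(Y_1,V)=\lambda(\Var Y_0-\Var Y_1),
\]
so $\lambda=1$.

Under NSM, $E[Y_d\mid V]$ is nonincreasing, so both covariances are nonpositive. Their difference is $\Var\Delta$. If $\Var\Delta>0$, their sum is negative and the variances differ. If $\Var\Delta=0$, then $V$ is independent of each $Y_d$. By Lemma \ref{L2} the same is true in the second structure, so $\Var\tilde\Delta=-\Cov(\tilde\Delta,\tilde V)=0$. Both joint laws are then that of $(Y_0,Y_0+E\Delta)$.

\medskip\noindent\textbf{Part 4. Proof of (ii).} Center all variables, and put $\tilde A=\tilde a_0\tilde Y_0$ and $\tilde B=\tilde a_1\tilde Y_1$. For $(i,j)=(1,1),(2,1),(1,2)$, independence of $\tilde W$ gives
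\[
E[\tilde B^i(\tilde V-\tilde B)^j]=E[\tilde B^i\tilde A^j]=E[(\tilde V-\tilde A)^i\tilde A^j].
\]
Each outer term involves only one of the pairs in (\ref{pairs}), so we may evaluate it in the true structure. There $V=A+B+K+W$, and $W$ drops out by independence and centering. Hence $E[B^i(A+K)^j-(B+K)^iA^j]=0$. These are the equations (\ref{mom}), and Part 2 gives the first claim.

For fixed $\tilde a\notin\{0,a\}$, the equations (\ref{mom}) are linear in the moment vector $\mu\in\R^7$. View $A,B,K$ as linear forms in two variables, with $K\ne0$. The first equation involves only second moments, and it is nontrivial because $B-A\ne0$. The other two involve only third moments. They are linearly independent unless
\[
Q_1=B^2-2AB-AK\quad\text{and}\quad Q_2=2AB+BK-A^2
\]
are linearly dependent. There are two cases.

If $\tilde a_0\tilde a_1\ne0$, write $K=\alpha A+\beta B$. Dependence forces $Q_2=\beta Q_1$, that is, $\alpha\beta=1$ and $2+\alpha=-\beta(2+\beta)$. Then $(\beta+1)(\beta^2+\beta+1)=0$, so $\alpha=\beta=-1$. This means $a=0$, which is excluded.

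If $\tilde a_1=0$, then $Q_1=-AK$ and $Q_2=-A^2$, and dependence forces $a_1=0$. The first equation then says $\Var Y_0=0$, which is also excluded. The case $\tilde a_0=0$ is symmetric.

So every solution $\tilde a\notin\{0,a\}$ lies in the open set $\Omega\subset\R^2$ on which the linear system has rank $3$. The pairs $(\tilde a,\mu)\in\Omega\times\R^7$ solving (\ref{mom}) form a smooth manifold of dimension $6$. Its projection to $\R^7$ is therefore Lebesgue null. Take this projection as $\mathcal N_a$. \qed

\subsection*{Proof of Theorem \ref{T4}}
Relation (\ref{triple}) holds as before. Apply Lemma \ref{L3}(b) with $J=\varepsilon_0-\varepsilon_1$, $S_0=\varepsilon_0$ and $S_1=-\varepsilon_1$. The resulting $L$ is a function of $Y_0$ plus a function of $Y_1$, so Lemma \ref{L2} and Theorem \ref{T1} show that $T$ is affine.

In each structure, $(\varepsilon_d,V)$ is the sum of a random vector and an independent nonsingular normal vector. The covariance matrix of the latter stays positive definite when its first diagonal entry is slightly reduced. So $\varepsilon_d$ has a normal component independent of $V$. Take $L=\log(1+|V|)$, a function of $U$ with all moments finite, and let $\tilde L$ be the same function of $\tilde U$. By (\ref{tail}), Lemma \ref{L3}(a) and Theorem \ref{T1}, $T_d$ is affine.

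Put $\hat\varepsilon_d=T_d^{-1}(\tilde\varepsilon_d)$ and $\hat V=T^{-1}(\tilde V)$. By (\ref{triple}), $\tilde Y_d=m(d,\hat\varepsilon_d)$ almost surely. Moreover (\ref{pairs}) holds with $\varepsilon_d,\hat\varepsilon_d,\hat V$ in place of $Y_d,\tilde Y_d,\tilde V$, for some $\tilde a\ne0$.

In case (i), Part 4 of the preceding proof gives $\tilde a=(1,-1)$. In case (ii), the common outcome functions satisfy $\tilde m\circ T_0=m=\tilde m\circ T_1$ almost everywhere. So $T_0=T_1$ and $\tilde a=\lambda(1,-1)$. Since $\varepsilon_0-\varepsilon_1$ is nondegenerate, Part 3 gives $\lambda=1$. In both cases Part 2 gives $(\hat\varepsilon_0,\hat\varepsilon_1)\eqd(\varepsilon_0,\varepsilon_1)$, and therefore $(\tilde Y_0,\tilde Y_1)\eqd(Y_0,Y_1)$. \qed

\end{document}
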